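\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em} \vspace{1ex}}

\title{A Short Convergence Proof for\\ Decentralized Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Decentralized Langevin dynamics lets a network of agents sample from a distribution whose potential is divided among them.
We give a short, self-contained proof of Kungurtsev's Wasserstein convergence theorem for this method.
One Langevin step is compared with a solution of Newton's equation rather than with a diffusion, so that the discretization error is a Taylor remainder.
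We obtain 1) the required bound on the consensus error, 2) the constant step-size bound, with $7\sqrt2/6$ reduced to $\sqrt2/3$, and 3) the rate $O(k^{-1/2})$ for step-sizes $1/k$ whenever the strong convexity constant $m$ exceeds $1/2$.
The original proof of this rate requires $m>1$, and the rate is false for $m<1/2$.
\end{abstract}

\section{Introduction}

Suppose that $n$ agents wish to sample from the distribution $\pi$ on $\mathbb{R}^d$ with density proportional to $e^{-U}$, where
\[
U(x)=\frac1n\sum_{i=1}^n u_i(x)
\]
and the continuously differentiable function $u_i$ is known only to agent $i$. We work in the setting of Kungurtsev~\cite{K}, and our aim is a simple proof of the main result there, \cite[Theorem 3.1]{K}.

The agents are the vertices of a connected undirected graph, whose edge weights form a symmetric doubly stochastic matrix $\mathbf{A}$. Put $\mathbf{W}=\mathbf{A}\otimes I_d$ and $\mathbf{L}=\mathbf{I}-\mathbf{W}$. As in~\cite{K}, the eigenvalues of $\mathbf{L}$ are taken to lie in $[0,1]$, and $\bar\beta$ is the least positive one. The kernel of $\mathbf{L}$ consists of the consensus vectors $\mathbf{1}\otimes x$.

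\begin{assumption}\label{as}
The potential $U$ is $m$-strongly convex, $m>0$, and $\nabla U$ is $L$-Lipschitz. Each $\nabla u_i$ is $G$-Lipschitz, and $\|\nabla u_i(x)-\nabla U(x)\|\le D$ for all $i$ and $x$.
\end{assumption}
This is assumed throughout. The condition $\|\nabla u_i(x)-\nabla u_j(y)\|\le G\|x-y\|$ imposed in~\cite{K} is the case $D=0$.

For a random vector $V$ we write $\|V\|_{L^2}=(\mathbb{E}\|V\|^2)^{1/2}$. Errors are measured by
\[
W_2(\mu,\nu)=\inf\left\{\|V-V'\|_{L^2}:\ V\sim\mu,\ V'\sim\nu\right\},
\]
which is a complete metric on the set $\mathcal{P}_2$ of distributions on $\mathbb{R}^d$ with finite second moment~\cite[Theorem 6.18]{V}.

Agent $i$ holds a vector $X^{(i)}_k$. Let $X_k\in\mathbb{R}^{nd}$ be the stack of these vectors, let $\bar X_k$ be their mean, and set $U_v(X)=\sum_i u_i(X^{(i)})$. With $\alpha_k=1/(1+k)$ and a gossip step $0<\eta<2$, the algorithm is
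\begin{equation}\label{eq:alg}
X_{k+1}=(\mathbf{I}-\eta\mathbf{L})X_k-\eta\alpha_{k+1}\nabla U_v(X_k)+\sqrt{2\sigma\eta\alpha_{k+1}}\,Z_{k+1}.
\end{equation}
Here $X_0$ is square integrable, the $Z_k$ are standard Gaussian, and all of these are independent. Averaging over the agents gives
\begin{equation}\label{eq:avg}
\bar X_{k+1}=\bar X_k-\eta\alpha_{k+1}\left(\nabla U(\bar X_k)+\zeta_k\right)+\sqrt{2(\sigma/n)\eta\alpha_{k+1}}\,\xi_{k+1},
\end{equation}
where $\xi_k=n^{-1/2}\sum_i Z_k^{(i)}$ is standard Gaussian and the bias is
\begin{equation}\label{eq:bias}
\zeta_k=\frac1n\sum_{i=1}^n\left(\nabla u_i(X_k^{(i)})-\nabla u_i(\bar X_k)\right).
\end{equation}

We have made explicit two normalizations on which the argument of~\cite{K} relies. First, $U$ is the mean of the $u_i$ rather than their sum, so that the bias vanishes at consensus. Second, we take the temperature $\theta=\sigma/n$ to be $1$, so that the target is $\pi$. For other $\theta$ the target is proportional to $e^{-U/\theta}$. The substitution $x=\sqrt\theta\,y$ reduces that case to ours with the same $m$ and $L$, and multiplies distances by $\sqrt\theta$.

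\subsection{Previous Work}

The proof in~\cite{K} postulates the bound $\|\zeta_k\|\le L\alpha_k$ and quotes its central inequality from Dalalyan and Karagulyan~\cite[Proposition 2]{DK19}. That inequality comes from a synchronous coupling with the Langevin diffusion, as in~\cite{D17,DM19}. Its proof needs the existence and stationarity of the diffusion, the estimate $\int\|\nabla U\|^2d\pi\le Ld$, and separate bounds for the drift and Brownian parts of an increment. We keep from these papers the division of the error into a contraction and a one-step error, but need none of those three ingredients.

For exact gradients there are now bounds with a better dependence on $L/m$ or on the step-size, which we do not try to recover. They use convex analysis on the space of measures~\cite{DMM}, a refined coupling with the diffusion~\cite{DK26}, or a Poisson equation and spectral calculus~\cite{PW}. The short proof in~\cite{DK26} combines three lemmas, the first of which again rests on the diffusion. Decentralized Langevin methods are analyzed further in~\cite{GGHZ,PBGG}, and our consensus estimate is the usual spectral gap argument of that literature.

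It is well known that a Langevin step is one leapfrog step of Hamiltonian Monte Carlo~\cite{N}. Comparison with the exact Hamiltonian flow is also the standard way to bound the bias of unadjusted Hamiltonian Monte Carlo~\cite{BS,DE}. Nearest to our method is the work of Gouraud, Le Bris, Majka and Monmarch\'e~\cite{GLMM}, who treat a family of kinetic chains that contains the Langevin algorithm up to a half-step shift. We borrow both ideas. What we add is the observation that, for the position after a single step, the comparison takes two lines and uses only the second moment of a Gaussian velocity. This suffices for the theorem of~\cite{K}, with a smaller constant.

\section{Consensus}

We first bound the bias~\eqref{eq:bias}. One classical fact about sequences (see~\cite[Section 2.2]{P}) will serve both here and in the next section.

\begin{lemma}\label{lem:seq}
Let $w_k,b_k\ge0$. Suppose that $0<a_k\le1$ and $w_{k+1}\le(1-a_k)w_k+b_k$ for all large $k$, and that $\sum_k a_k=\infty$. Then $\limsup w_k\le\limsup b_k/a_k$.
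\end{lemma}
\begin{proof}
If $B>\limsup b_k/a_k$, then $w_{k+1}-B\le(1-a_k)(w_k-B)$ from some index $k_0$ on. Iterate, and use $\prod_{k\ge k_0}(1-a_k)=0$.
\end{proof}

\begin{theorem}\label{th:cons}
For the iteration~\eqref{eq:alg}, let $\check X_k=X_k-\mathbf{1}\otimes\bar X_k$. Then both $\|\check X_k\|_{L^2}$ and $\|\zeta_k\|_{L^2}$ are $O(k^{-1/2})$.
\end{theorem}
\begin{proof}
We have $\check X_k=\mathbf{Q}X_k$, where $\mathbf{Q}$ is the orthogonal projection onto $(\ker\mathbf{L})^\perp$. It commutes with $\mathbf{L}$, and on its range $\mathbf{I}-\eta\mathbf{L}$ has norm $\lambda<1$. Since $\mathbf{Q}$ annihilates consensus vectors,
\begin{equation}\label{eq:proj}
\|\mathbf{Q}\nabla U_v(X_k)\|\le\|\nabla U_v(X_k)-\mathbf{1}\otimes\nabla U(\bar X_k)\|\le G\|\check X_k\|+D\sqrt n .
\end{equation}
Applying $\mathbf{Q}$ to~\eqref{eq:alg} therefore gives
\[
\|\check X_{k+1}\|_{L^2}\le(\lambda+\eta\alpha_{k+1}G)\|\check X_k\|_{L^2}+\eta\alpha_{k+1}D\sqrt n+\sqrt{2\sigma\eta\alpha_{k+1}nd}.
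\]
So $w_k=\sqrt k\,\|\check X_k\|_{L^2}$ satisfies $w_{k+1}\le(\lambda+o(1))w_k+O(1)$, and it is bounded by Lemma~\ref{lem:seq} with $a_k=(1-\lambda)/2$. Finally, $\|\zeta_k\|\le G\|\check X_k\|$ by~\eqref{eq:bias}.
\end{proof}

\section{Convergence}

The main theorem of~\cite{K} concerns the averaged dynamics after a change of time, which replaces the steps $\eta\alpha_k$ in~\eqref{eq:avg} by general steps $h_k>0$:
\begin{equation}\label{eq:Y}
Y_{k+1}=Y_k-h_{k+1}\left(\nabla U(Y_k)+\zeta_k\right)+\sqrt{2h_{k+1}}\,\xi_{k+1}.
\end{equation}
Let $\nu_k$ be the law of $Y_k$. We shall use only that $Y_0$ and the $\zeta_k$ are square integrable, that $\xi_{k+1}$ is standard Gaussian and independent of $Y_k$, and that
\begin{equation}\label{eq:small}
\|\zeta_k\|_{L^2}=O(k^{-1/2}).
\end{equation}
Condition~\eqref{eq:small} is weaker than the bound $\|\zeta_k\|\le L\alpha_k$ postulated in~\cite{K}, and Theorem~\ref{th:cons} proves it for the network (see also Remark~\ref{rem:clock}).

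We recall two textbook facts.
\begin{enumerate}
\item[(a)] For $0<h\le1/L$, the map $x\mapsto x-h\nabla U(x)$ is $(1-mh)$-Lipschitz.
\item[(b)] The flow $(q(0),\dot q(0))\mapsto(q(t),\dot q(t))$ of Newton's equation $\ddot q=-\nabla U(q)$ preserves the distribution $\pi\otimes N(0,I_d)$.
\end{enumerate}
The flow exists for all time because $\nabla U$ is Lipschitz. For smooth $U$, (a) holds because the eigenvalues of $I_d-h\nabla^2U$ lie in $[0,1-mh]$, and (b) holds because the flow preserves both the energy $U(q)+\|\dot q\|^2/2$ and Lebesgue measure (Liouville's theorem~\cite[Section 16]{A}). For general $U$, convolve with a Gaussian of variance tending to zero. This preserves $m$ and $L$, and the potentials and their gradients converge uniformly. The densities then converge in $L^1$ and the flows converge pointwise, so both facts pass to the limit.

For $\mu\in\mathcal{P}_2$, let $\mu P_h\in\mathcal{P}_2$ be the law of $V-h\nabla U(V)+\sqrt{2h}\,\xi$, where $V\sim\mu$ and $\xi\sim N(0,I_d)$ are independent. Using the same $\xi$ for two coupled starting points, we get from (a) that
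\begin{equation}\label{eq:contr}
W_2(\mu P_h,\mu'P_h)\le(1-mh)\,W_2(\mu,\mu')\qquad\text{for }0<h\le1/L.
\end{equation}
The next lemma is the whole of the discretization analysis.

\begin{lemma}\label{lem:step}
For every $h>0$, $\ W_2(\pi P_h,\pi)\le\frac{\sqrt2}{3}L\sqrt d\,h^{3/2}$.
\end{lemma}
\begin{proof}
Solve Newton's equation from $(q(0),\dot q(0))\sim\pi\otimes N(0,I_d)$ up to the time $\tau=\sqrt{2h}$. By (b), $q(\tau)\sim\pi$ and $\|\dot q(s)\|_{L^2}=\sqrt d$ for all $s$, whence $\|q(s)-q(0)\|_{L^2}\le s\sqrt d$. The Taylor polynomial
\[
\hat q=q(0)+\tau\dot q(0)+\frac{\tau^2}{2}\ddot q(0)=q(0)+\sqrt{2h}\,\dot q(0)-h\nabla U(q(0))
\]
has law $\pi P_h$. By Taylor's formula and Minkowski's inequality,
\begin{align*}
\|\hat q-q(\tau)\|_{L^2}&=\left\|\int_0^\tau(\tau-s)\left(\nabla U(q(s))-\nabla U(q(0))\right)ds\right\|_{L^2}\\
&\le L\sqrt d\int_0^\tau(\tau-s)\,s\,ds=\frac{L\sqrt d\,\tau^3}{6}=\frac{\sqrt2}{3}L\sqrt d\,h^{3/2}.
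\end{align*}
Thus $(\hat q,q(\tau))$ is a coupling with the required cost.
\end{proof}

The main theorem now follows from the triangle inequality.

\begin{theorem}\label{th:main}
Let $Y_k$ follow~\eqref{eq:Y}, with the network bias~\eqref{eq:bias} or any other bias satisfying~\eqref{eq:small}.
\begin{enumerate}
\item[(i)] If $h_k=h\le1/L$ for all $k$, then $W_2(\nu_k,\pi)$ converges, and
\[
\lim_{k\to\infty}W_2(\nu_k,\pi)\le\frac{\sqrt2}{3}\,\frac{L(hd)^{1/2}}{m}.
\]
\item[(ii)] If $h_k=1/k$ and $m>1/2$, or more generally if $kh_k\to c<\infty$ with $cm>1/2$, then
\[
W_2(\nu_k,\pi)=O(k^{-1/2}).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Every $\nu_k$ lies in $\mathcal{P}_2$, since $\nabla U$ grows at most linearly. Deleting $\zeta_k$ from~\eqref{eq:Y} shows that $W_2(\nu_{k+1},\nu_kP_{h_{k+1}})\le h_{k+1}\|\zeta_k\|_{L^2}$. Hence, by~\eqref{eq:contr}, for any $\mu\in\mathcal{P}_2$ and whenever $h_{k+1}\le1/L$,
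\begin{equation}\label{eq:rec}
W_2(\nu_{k+1},\mu)\le(1-mh_{k+1})W_2(\nu_k,\mu)+W_2(\mu P_{h_{k+1}},\mu)+h_{k+1}\|\zeta_k\|_{L^2}.
\end{equation}

(i) Lemma~\ref{lem:seq} with $a_k=mh$ gives
\[
\limsup_{k\to\infty}W_2(\nu_k,\mu)\le\frac{W_2(\mu P_h,\mu)}{mh}.
\]
For $\mu=\pi$, Lemma~\ref{lem:step} turns this into the stated bound. Taking instead for $\mu$ the fixed point of the contraction $P_h$ shows that $\nu_k$ converges in $W_2$, so the limit exists.

(ii) Take $\mu=\pi$ in~\eqref{eq:rec}. By Lemma~\ref{lem:step} and~\eqref{eq:small}, the last two terms are $O(k^{-3/2})$. So $w_k=\sqrt k\,W_2(\nu_k,\pi)$ satisfies
\[
w_{k+1}\le\sqrt{1+\tfrac1k}\,(1-mh_{k+1})\,w_k+O\left(\tfrac1k\right)
=\left(1-\frac{cm-\frac12+o(1)}{k}\right)w_k+O\left(\tfrac1k\right).
\]
Lemma~\ref{lem:seq}, with $a_k=\delta/k$ and $0<\delta<cm-\frac12$, shows that $w_k$ is bounded.
\end{proof}

Part (i) implies the first assertion of~\cite[Theorem 3.1]{K}, which has the constant $7\sqrt2/6$ and assumes $h<\min\{1/L,m\}$. Part (ii) is the second assertion. With $h_k=\eta\alpha_k$ it applies to the network average $\bar X_k$ itself, provided that $\eta m>1/2$. The two remarks below concern the hypotheses and are not used in the proof.

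\begin{remark}\label{rem:sharp}\rm
No lower bound on $m$ is printed in~\cite[Theorem 3.1]{K}, where the letter $m$ also denotes the number of agents. The proof there needs $m>1$, as its final bound has $m/2-1/2$ in the denominator. Some such condition is necessary. Take $d=1$, $u_i(x)=mx^2/2$ and $h_k=1/k$. The bias~\eqref{eq:bias} is then zero, and for $Y_0=1$ and $m<1/2$,
\[
W_2(\nu_k,\pi)\ge|\mathbb{E}Y_k|=\prod_{j=1}^k\left(1-\frac mj\right)\sim\frac{k^{-m}}{\Gamma(1-m)},
\]
which is not $O(k^{-1/2})$. Under~\eqref{eq:small} the value $m=1/2$ must be excluded too. Indeed, with $Y_0=0$ and $\zeta_k=-(k+1)^{-1/2}$, the inequality $1-\frac1{2i}\ge\sqrt{(i-1)/i}$ gives
\[
\mathbb{E}Y_k=\sum_{j=1}^kj^{-3/2}\prod_{i=j+1}^k\left(1-\frac1{2i}\right)\ge k^{-1/2}\log k .
\]
We make no claim about smaller biases at this single value of $m$.
\end{remark}

\begin{remark}\label{rem:clock}\rm
In~\cite{K} no recursion is given for the individual agents after the change of time. Above, their states in~\eqref{eq:bias} come from~\eqref{eq:alg}. For the schedules $h_k=h$ and $h_k=1/k$, condition~\eqref{eq:small} also holds under two other natural choices.

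One is to read the states from the continuous network dynamics
\[
dX=-\mathbf{L}X\,dt-\alpha(t)\nabla U_v(X)\,dt+\sqrt{2\sigma\alpha(t)}\,dB,\qquad\alpha(t)=\frac1{1+t},
\]
at the times $T_k=e^{h_1+\dots+h_k}-1$. By It\^o's formula and~\eqref{eq:proj}, $f(t)=\mathbb{E}\|\mathbf{Q}X(t)\|^2$ satisfies
\[
f'\le-2\bar\beta f+2\alpha(t)\left(Gf+D\sqrt{nf}+\sigma nd\right)\le-\bar\beta f+C/t
\]
for a constant $C$ and all large $t$. Hence $f(t)=O(1/t)$. This gives~\eqref{eq:small}, since $T_k\ge hk$ for the first schedule and $T_k\ge k$ for the second.

The other is to let communication speed up in discrete time, for instance
\[
X_{k+1}=\mathbf{W}^{k+1}\left(X_k-h_{k+1}\nabla U_v(X_k)+\sqrt{2nh_{k+1}}\,Z_{k+1}\right).
\]
The network average then obeys~\eqref{eq:Y} exactly. By~\eqref{eq:proj}, $\|\check X_{k+1}\|_{L^2}\le C(1-\bar\beta)^{k+1}(\|\check X_k\|_{L^2}+1)$, so the bias decays geometrically.
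\end{remark}

\section{Conclusion}

A Langevin step of size $h$ is the second-order Taylor polynomial of a Newtonian trajectory at time $\sqrt{2h}$, and such trajectories preserve the target. Together with the contraction of the gradient step and of gossip, this proves both convergence statements for decentralized Langevin dynamics without stochastic calculus or moment estimates for $\pi$. Little is lost in the constant. For $u_i(x)=\|x\|^2/2$ and $h=1$ we have $\nu_k=N(0,2I_d)$ for all $k\ge1$, so the factor $\sqrt2/3\approx0.471$ in Theorem~\ref{th:main} cannot be replaced by anything below $\sqrt2-1\approx0.414$.

\begin{thebibliography}{99}

\bibitem{A} V.~I. Arnold. \emph{Mathematical Methods of Classical Mechanics}. Second edition, Springer, 1989.

\bibitem{BS} N.~Bou-Rabee and K.~Schuh. Convergence of unadjusted Hamiltonian Monte Carlo for mean-field models. arXiv:2009.08735, 2020.

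\bibitem{D17} A.~S. Dalalyan. Further and stronger analogy between sampling and optimization: Langevin Monte Carlo and gradient descent. In \emph{Conference on Learning Theory}, pages 678--689, 2017.

\bibitem{DK19} A.~S. Dalalyan and A.~Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. \emph{Stochastic Processes and their Applications}, 129(12):5278--5311, 2019.

\bibitem{DK26} A.~S. Dalalyan and A.~Karagulyan. Improved guarantees for Langevin Monte Carlo with average smoothness. arXiv:2605.31413, 2026.

\bibitem{DE} A.~Durmus and A.~Eberle. Asymptotic bias of inexact Markov chain Monte Carlo methods in high dimension. \emph{Annals of Applied Probability}, 34(4):3435--3468, 2024.

\bibitem{DMM} A.~Durmus, S.~Majewski, and B.~Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{Journal of Machine Learning Research}, 20(73):1--46, 2019.

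\bibitem{DM19} A.~Durmus and \'E.~Moulines. High-dimensional Bayesian inference via the unadjusted Langevin algorithm. \emph{Bernoulli}, 25(4A):2854--2882, 2019.

\bibitem{GLMM} N.~Gouraud, P.~Le Bris, A.~Majka, and P.~Monmarch\'e. HMC and underdamped Langevin united in the unadjusted convex smooth case. arXiv:2202.00977, 2022.

\bibitem{GGHZ} M.~G\"urb\"uzbalaban, X.~Gao, Y.~Hu, and L.~Zhu. Decentralized stochastic gradient Langevin dynamics and Hamiltonian Monte Carlo. arXiv:2007.00590, 2020.

\bibitem{K} V.~Kungurtsev. Decentralized Langevin dynamics. arXiv:2001.00665, 2020.

\bibitem{N} R.~M. Neal. MCMC using Hamiltonian dynamics. In \emph{Handbook of Markov Chain Monte Carlo}. Chapman \& Hall/CRC, 2011.

\bibitem{PBGG} A.~Parayil, H.~Bai, J.~George, and P.~Gurram. A decentralized approach to Bayesian learning. arXiv:2007.06799, 2020.

\bibitem{PW} F.~Pedrotti and P.~A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430, 2026.

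\bibitem{P} B.~T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.

\bibitem{V} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
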